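# Pruning at Initialisation as a Low-Pass Filter: Sharp Limits on the Expressivity of Graphon-Sparsified Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide network pruned at initialisation is a universal approximator on any fixed set of active input coordinates (Pham, Ta and Tran-Thanh, 2026). We determine how far this guarantee can be pushed. For one-hidden-layer ReLU networks of width $n$ on the Boolean cube, with masks sampled from any factorised saliency model, we prove matching lower and upper bounds on the error of individual targets. Up to a small remainder, the error is the target's Fourier mass on the coordinate sets whose common neighbourhood in the graphon has measure below about $1/n$.

This gives sharp cutoffs on the representable interaction order. At density $\rho$ the cutoff is $\log n/\log(1/\rho)$ for Random and Magnitude pruning. It is an explicit multiple of $(\log n)^{3/2}$ for one-step SynFlow, and for SNIP and GraSP on active coordinates. Barron's dimension-free squared error $1/n$ accordingly becomes $(\log n)^{-3/2}$ or $(\log n)^{-9/4}$. A single ReLU neuron attains both rates, with constants that we compute. Finally, we construct pruning rules with the same limit graphon and arbitrarily different cutoffs.

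## 1. Introduction

Pruning at Initialisation (PaI) fixes a sparse architecture before training, using scores such as SNIP (Lee et al., 2019), GraSP (Wang et al., 2020) or SynFlow (Tanaka et al., 2020). Training cannot recover a function that this architecture is unable to express. It is therefore important to know which functions survive pruning.

Pham, Ta and Tran-Thanh (2026), henceforth PTT, study this question through graph limits. They show that masks from a *factorised saliency model* converge to graphons. They then prove universality for targets that depend on a fixed number $k$ of active coordinates (their Theorem 5.7). Their proof finds hidden units connected to all $k$ coordinates, under the condition $np_\star^k\to\infty$, where $p_\star$ bounds the graphon from below on a rectangle.

This leaves three questions. How large can $k$ be? What error remains when no hidden unit sees all the relevant coordinates? Does the limit graphon determine the answers? Our contributions are:

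- **A two-sided error formula (Theorem 4.1).** A mask loses the Fourier coefficients that no hidden unit covers. We prove that it loses essentially nothing else, although each unit computes only one ReLU.
- **Sharp thresholds for universality (Theorem 5.1).** We find the largest representable interaction order, with its leading constant, for all five rules considered by PTT. The limit graphon does not determine it (Proposition 5.3).
- **Exact approximation rates (Theorems 6.1 and 6.2).** In high dimension, fitting one neuron to squared error $\varepsilon$ takes width $\exp(\Theta(\varepsilon^{-2/3}))$ after Random pruning and $\exp(\Theta(\varepsilon^{-4/9}))$ after SynFlow. On generic coordinates, SNIP computed from one Gaussian input needs $\exp(\Theta(1/\varepsilon))$.

## 2. Related works

**Graphon limits of pruning.** Pham et al. (2025) proposed that pruning masks have graphon limits, and PTT proved this for factorised scores. PTT's universality theorem is the closest result to ours. It gives neither a rate nor a lower bound.

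**Expressivity of masked networks.** Gadhikar et al. (2023) show that a randomly masked network with one extra layer represents a dense network at logarithmic overhead. Without that layer, they prove a width lower bound of order $\log d$ for representing one neuron exactly. We show that even approximation then has a stretched-exponential cost. The lower bounds of Yehudai and Shamir (2019), Hsu et al. (2021) and Ferré et al. (2026) concern frozen random hidden weights. Here every surviving weight is free.

**Origins of the techniques.** That limited fan-in obstructs high-order interactions goes back to Minsky and Papert (1969). Harris (2019) describes sparse random features as additive models in the same spirit. Our lower bound applies this idea, and most of our work lies in matching it. We use Maurey's sampling argument as in Barron (1993), inverse-probability weighting (Horvitz and Thompson, 1952), and the threshold-circuit device of packing two linear forms into one at separated scales (see Hansen and Podolskii, 2010).

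## 3. Preliminaries and settings

### 3.1 Preliminaries

**Fourier tails.** Let $x$ be uniform on $\{\pm1\}^d$, with $L^2$ norm $\|\cdot\|$. Write $f=\sum_{I\subseteq[d]}\hat f(I)\chi_I$, where $\chi_I(x)=\prod_{i\in I}x_i$. For a condition $\mathcal C$ on sets, let
$$\mathrm{Tail}_f[\mathcal C]:=\Big(\sum_{I\text{ satisfying }\mathcal C}|\hat f(I)|^2\Big)^{1/2}.$$

**Target classes.** Targets are real functions of $x_K$, where $K\subseteq[d]$ and $k:=|K|$. A *product function* has the form $\prod_{i\in K}(\alpha_i+\beta_ix_i)$ with complex coefficients. Define the norm
$$\|f\|_*:=\inf\Big\{\sum_t\|P_t\|:\ f=\sum_tP_t,\ \text{each }P_t\text{ a product function}\Big\}.$$
Parities and plane waves $e^{\mathrm i\omega\cdot x}$ have norm one.

Let $\sigma$ be the ReLU. The *Barron ball* $\mathcal B_K$ is the convex hull of the functions $\pm\sigma(w\cdot x_K+b)$ with $\|w\|_2\le1$ and $|b|\le1$. For $z\le A$, $\sigma(z)$ agrees with the tent function
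$$\Delta_A(z):=(A-|z-A|)_+=\int_{\mathbb R} e^{\mathrm is(z-A)}\,\frac{1-\cos As}{\pi s^2}\,ds. \tag{1}$$
The density in (1) has mass $A$. Taking $A=2\sqrt k$ gives $\|f\|_*\le2\sqrt k$ on $\mathcal B_K$.

### 3.2 Setting and notations

For a mask $M\in\{0,1\}^{d\times n}$, we study PTT's class
$$\mathcal F_n(M):=\Big\{\sum_{j=1}^nc_j\,\sigma\Big(b_j+\sum_iM_{ij}w_{ij}x_i\Big)\Big\},\qquad \mathrm{dist}(f,M):=\inf_{F\in\mathcal F_n(M)}\|f-F\|.$$
Unit $j$ *covers* $I$ if $M_{ij}=1$ for all $i\in I$.

**Sampled factorised masks.** Let $M_{ij}=\mathbf 1\{\varphi_i\psi_j|\xi_{ij}|>\tau\}$. Here $\varphi_i\ge0$ and $\tau>0$ are deterministic, and $(\psi_j)$ and $(\xi_{ij})$ are independent i.i.d. families with $\psi_j\ge0$. All of these may depend on $n$.

Write $\psi_j=Q_\psi(v_j)$, where $Q_\psi$ is the quantile function and $v_j$ is uniform on $[0,1]$. Given $v_j$, column $j$ has independent entries with means $W_i(v_j)$, where
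$$W_i(v):=\mathbb P(\varphi_iQ_\psi(v)|\xi|>\tau)$$
is nondecreasing in $v$. A unit covers $I$ with probability
$$q(I):=\int_0^1\prod_{i\in I}W_i(v)\,dv .$$

**PaI masks.** As in PTT, the initial weights $\theta_{ij},a_j$ are i.i.d. $\mathcal N(0,1)$. SNIP is evaluated at one *probe input* $x^\circ$ with i.i.d., almost surely nonzero coordinates, and $h_j:=d^{-1/2}\sum_i\theta_{ij}x_i^\circ$. The probe only determines the mask; errors are always measured on the cube.

Fix $\rho\in(0,1/2)$. The *PaI mask* keeps the top $\rho$ fraction of the scores $\varphi_i\psi_j|\xi_{ij}|$ below. For the ReLU, PTT show that SNIP and the magnitude variant of GraSP have proportional scores, so we write SNIP for both.

| Method | $\varphi_i$ | $\psi_j$ | $\xi_{ij}$ |
|---|---|---|---|
| Random | $1$ | $1$ | $\mathrm{Unif}[0,1]$ |
| Magnitude | $1$ | $1$ | $\theta_{ij}$ |
| SynFlow (one step) | $1$ | $\lvert a_j\rvert$ | $\theta_{ij}$ |
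| SNIP | $\lvert x_i^\circ\rvert$ | $\lvert a_j\rvert\,\mathbf 1\{h_j>0\}$ | $\theta_{ij}$ |

For PaI masks, $\tau$ denotes the solution of $\mathbb P(\varphi\psi|\xi|>\tau)=\rho$ with independent factors. Fix constants $0<\varphi_-\le1\le\varphi_+$. A set $K$ is *active* if $\varphi_i\in[\varphi_-,\varphi_+]$ for all $i\in K$. Every set is active for the first three methods, and for SNIP with a probe from the cube.

**Other notations.** Limits are taken as $n\to\infty$ and $d=d(n)\to\infty$, and w.h.p. means with probability tending to one. Targets and coordinate sets may depend on $n$ and on the probe, but not on the remaining randomness. The constants $C,c>0$ may change from line to line.

## 4. Approximation error of factorised masks

**Theorem 4.1 (Two-sided error formula).** *Let $M$ be any sampled factorised mask, let $f$ depend on $k\ge1$ coordinates, and let $n\ge16$ and $R\ge2$. With probability at least $1-2R^{-1/2}$,*
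$$\mathrm{Tail}_f[nq(I)<1/R]-\frac{\|f\|}{R^{1/4}}\ \le\ \mathrm{dist}(f,M)\ \le\ \mathrm{Tail}_f[nq(I)<R]+\frac{k^6\,\Gamma_n\|f\|_*}{R^{1/4}},$$
*where $\Gamma_n=\exp(C\sqrt{\log n}\,\log\log n)=n^{o(1)}$ and $C$ is absolute. The lower bound holds even if each hidden unit may compute an arbitrary function of its inputs.*

**Remark 4.2.** Take $R=n^\delta$ for any fixed $\delta>0$. If $k$ and $\|f\|_*$ are $n^{o(1)}$, both remainders are polynomially small. PTT's dense-core argument needs $nq(K)$ to be large. Theorem 4.1 applies this test to each Fourier coefficient separately, so it remains informative when no unit covers $K$. The proof is in Appendix A.

## 5. Expressivity of PaI methods

### 5.1 The sharp cutoff

Define the weighted degree $\deg(I):=\sum_{i\in I}1/\varphi_i$ and the cutoff
$$\kappa_n:=\begin{cases}\dfrac{\log n}{\log(1/\rho)}&\text{for Random and Magnitude},\\[3mm] \dfrac{\sqrt{\pi/2}}{\tau}\Big(\dfrac23\log n\Big)^{3/2}&\text{for SynFlow and SNIP}.\end{cases}$$

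**Theorem 5.1 (Low-pass law).** *Let $M$ be a PaI mask and let $K$ be active. For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for any prescribed $I\subseteq K$ and any prescribed function $f$ of $x_K$, the following hold w.h.p.*

1. *If $\deg(I)\le(1-\varepsilon)\kappa_n$, at least $n^c$ units cover $I$. Hence $\mathcal F_n(M)$ contains every dense network on $x_I$ of width at most $n^c$.*
2. *If $\deg(I)\ge(1+\varepsilon)\kappa_n$, then $\chi_I$ is orthogonal to $\mathcal F_n(M)$, whatever the activation. In particular, $\sup_{[-1,1]^d}|F-\chi_I|\ge1$ for all $F\in\mathcal F_n(M)$.*
3. *If $k\le n^c$ and $\|f\|_*\le n^c$, then*
$$\mathrm{Tail}_f[\deg>(1+\varepsilon)\kappa_n]-n^{-c}\ \le\ \mathrm{dist}(f,M)\ \le\ \mathrm{Tail}_f[\deg>(1-\varepsilon)\kappa_n]+n^{-c}.$$

**Remark 5.2.** PTT's condition $np_\star^k\to\infty$ permits $k=O(\log n)$. For Random and Magnitude pruning it is sharp, including the constant. For SynFlow and SNIP the true threshold is larger by a factor of order $\sqrt{\log n}$.

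This gain comes from the roughly $n^{2/3}$ units with the largest output weights, and it needs no data. On active coordinates, the probe enters through the weights $1/\varphi_i$: a coordinate with twice the saliency uses half as much of the degree budget.

### 5.2 The limit graphon does not determine the cutoff

The units responsible for the gain form a vanishing fraction of the layer, so the cut distance cannot detect them.

**Proposition 5.3.** *Let $d=n$, and let $\kappa'_n$ be any sequence with $\kappa'_n/\log n\to\infty$. There is a sampled factorised mask that satisfies PTT's Assumptions 4.1–4.5, has the same limit graphon as SynFlow, and obeys Theorem 5.1 with cutoff $\kappa'_n$.*

For this graphon, therefore, no specified growth rate of $k$ beyond order $\log n$ follows from those assumptions and the limit alone. Appendix B proves both results of this section.

## 6. Approximation rates

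A dense network of width $n$ approximates every $f\in\mathcal B_K$ with squared error $O(1/n)$, in every dimension (Barron, 1993). After pruning, this fails already for the single neuron
$$f_K(x):=\sigma\Big(k^{-1/2}\sum_{i\in K}x_i\Big).$$

**Theorem 6.1 (Exact cost of one neuron).** *Let $M$ be a PaI mask. Let $k$ be even, with $k/\log^2n\to\infty$ and $k=n^{o(1)}$.*

1. *If $K$ is active and $\bar\varphi:=k/\deg(K)$, then*
$$\mathrm{dist}(f_K,M)^2=\frac{1+o_{\mathbb P}(1)}{3\sqrt2\,\pi^{3/2}}\,(\bar\varphi\kappa_n)^{-3/2}.$$
2. *For SNIP with probe $x^\circ\sim\mathcal N(0,I_d)$ and deterministic $K$,*
$$\mathrm{dist}(f_K,M)^2=\frac{(1+o_{\mathbb P}(1))\,\tau}{\sqrt{2\pi}\,\log n}.$$

*Both lower bounds hold without the restriction $k=n^{o(1)}$.*

**Theorem 6.2 (Dimension-free Barron rate).** *Let $M$ be a PaI mask and let $K$ be active, of any size. For any prescribed $f\in\mathcal B_K$, w.h.p.*
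$$\mathrm{dist}(f,M)^2\le C\kappa_n^{-3/2},$$
*where $C$ does not depend on $f$, $k$ or $d$.*

By Theorem 6.1, this order is optimal whenever $k/\log^2n\to\infty$. The proofs are in Appendices C and D.

**Remark 6.3.** The lower bound for Random pruning holds for every mask with fan-in at most $\rho d$, even one designed for the target $f_{[d]}$. Such a mask covers at most a fraction $n\rho^l$ of the sets of size $l$, and $f_{[d]}$ has equal coefficients on all these sets. The bound then follows from (7) below, for even $d$ with $d/\log n\to\infty$.

**Takeaway.** At equal density, the methods differ in the exponent of the error.

| Method and coordinates | Squared error on $f_K$ |
|---|---|
| SynFlow; SNIP on active coordinates | $\Theta((\log n)^{-9/4})$ |
| Random; Magnitude | $\Theta((\log n)^{-3/2})$ |
| Gaussian-probe SNIP on generic coordinates | $\Theta((\log n)^{-1})$ |

Thus PTT's restriction to active coordinates matters: without it, single-probe SNIP can be less expressive than Random pruning.

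## 7. Conclusion

A shallow network pruned at initialisation acts as a low-pass filter with an explicit cutoff. This locates the limit of PTT's universality theorem and gives the error beyond that limit. The results concern existence of approximants with one hidden layer, and our upper bounds use the ReLU and the uniform cube. We leave open whether training attains these bounds, and whether the exact constants in Theorem 6.1 persist for all larger $k$.

## Impact Statement

This work is theoretical. It identifies errors that training cannot remove once a mask is fixed, which may help in choosing sparse architectures.

## References

- Barron, A. R. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- Ferré, D., Giroire, F., Mallmann-Trenn, F. and Natale, E. Structured vs. unstructured pruning: an exponential gap. arXiv:2603.02234, 2026.
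- Gadhikar, A., Mukherjee, S. and Burkholz, R. Why random pruning is all we need to start sparse. *ICML*, 2023.
- Hansen, K. A. and Podolskii, V. V. Exact threshold circuits. *CCC*, 2010.
- Harris, K. D. Additive function approximation in the brain. arXiv:1909.02603, 2019.
- Horvitz, D. G. and Thompson, D. J. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.
- Hsu, D., Sanford, C., Servedio, R. A. and Vlatakis-Gkaragkounis, E.-V. On the approximation power of two-layer networks of random ReLUs. *COLT*, 2021.
- Lee, N., Ajanthan, T. and Torr, P. SNIP: single-shot network pruning based on connection sensitivity. *ICLR*, 2019.
- Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Peres, Y. Noise stability of weighted majority. arXiv:math/0412377, 2004.
- Pham, H., Ta, T.-A., Jacobs, T., Burkholz, R. and Tran-Thanh, L. The Graphon Limit Hypothesis: understanding neural network pruning via infinite width analysis. *NeurIPS*, 2025.
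- Pham, H., Ta, T.-A. and Tran-Thanh, L. Pruning at initialisation through the lens of graphon limit: convergence, expressivity, and generalisation. arXiv:2602.06675, 2026.
- Tanaka, H., Kunin, D., Yamins, D. and Ganguli, S. Pruning neural networks without any data by iteratively conserving synaptic flow. *NeurIPS*, 2020.
- Wang, C., Zhang, G. and Grosse, R. Picking winning tickets before training by preserving gradient flow. *ICLR*, 2020.
- Yehudai, G. and Shamir, O. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

---

**Organisation of the Appendix.** Appendix A proves Theorem 4.1. Appendix B proves Theorem 5.1 and Proposition 5.3. Appendices C and D prove Theorems 6.1 and 6.2.

## A. Proof of Theorem 4.1

**High-level summary of the proof.** The lower bound follows from orthogonality. For the upper bound, each column produces an unbiased estimate of a filtered version of $f$, using only its own inputs. This estimate is a combination of product functions. We expand these into neurons at polynomial cost and then keep one neuron per column.

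### A.1 The lower bound

If no unit covers $I$, then $\hat F(I)=0$ for all $F\in\mathcal F_n(M)$. Let $Y$ be the sum of $\hat f(I)^2$ over the covered sets with $nq(I)<1/R$. A union bound gives $\mathbb EY\le\|f\|^2/R$. Hence $Y\le R^{-1/2}\|f\|^2$ with probability at least $1-R^{-1/2}$. By Parseval's identity,
$$\mathrm{dist}(f,M)\ge\mathrm{Tail}_f[nq(I)<1/R]-\sqrt Y .$$

### A.2 From product functions to single neurons

For a complex function $g$ of $x_S$, let $V_S(g)$ be the infimum of $\sum_t\|N_t\|$ over finite representations $g=\sum_tN_t$, where $N_t=c_t\sigma(w_t\cdot x_S+b_t)$ and $c_t\in\mathbb C$. Point indicators are neurons, so $V_S$ is a norm on a finite-dimensional space. In particular, it satisfies the triangle inequality for integrals.

**Lemma A.1.** *If $|S|\le k$, every product function $P$ of $x_S$ satisfies $V_S(P)\le Ck^6\|P\|$.*

*Proof.* Divide each factor by its value of larger modulus. By homogeneity we may then assume $P=\prod_i\zeta_i^{y_i}$, where $y_i=(1\pm x_i)/2\in\{0,1\}$ and $|\zeta_i|\le1$. By continuity we may assume $\zeta_i\ne0$. Since $P=1$ at $y=0$, we have $\|P\|\ge2^{-k/2}$.

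Write $\zeta_i=\exp(-(m_i+r_i)/k+\mathrm i\omega_i)$, with integers $m_i\ge0$ and $r_i\in[0,1)$. A standard Cauchy variable $T$ satisfies $\mathbb Ee^{\mathrm iTs}=e^{-s}$ for $s\ge0$. Therefore
$$P=\sum_{l\ge0}e^{-l/k}\,\mathbb E_T\Big[\mathbf 1\{m\cdot y=l\}\,e^{\mathrm i(\omega+Tr/k)\cdot y}\Big]. \tag{2}$$

Fix $l$ and $T$, and reduce $\omega+Tr/k$ modulo $2\pi$ to $\beta\in[0,2\pi)^S$. Put
$$\Lambda:=2\pi k+2,\qquad z:=\Lambda(l-m\cdot y)+\beta\cdot y .$$
If $m\cdot y=l$, then $z=\beta\cdot y\in[0,2\pi k]$. If $m\cdot y>l$, then $z\le-2$. If $m\cdot y<l$, then $z\ge2\pi k+2$.

Choose $h\in C^2(\mathbb R)$ supported in $[-1,2\pi k+1]$, equal to $e^{\mathrm iz}$ on $[0,2\pi k]$, with $|h''|\le C$. The bracket in (2) equals
$$h(z)=\int_{-1}^{2\pi k+1}h''(b)\,\sigma(z-b)\,db .$$
For $b\ge-1$ we have $\sigma(z-b)\le\Lambda(l+1)\mathbf 1\{m\cdot y\le l\}$. It follows that
$$V_S(P)\le Ck^2\sum_{l\ge0}(l+1)\,e^{-l/k}\,\mathbb P(m\cdot y\le l)^{1/2}.$$

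Pointwise, $e^{-l/k}\mathbf 1\{m\cdot y\le l\}\le e^{-m\cdot y/k}\le e|P|$. So the terms with $l\le k^2$ sum to at most $Ck^4\|P\|$. The other terms sum to at most
$$e^{-k/2}\sum_{l\ge0}(l+1)e^{-l/(2k)}\le Ck^2\|P\|.\qquad\square$$

**Lemma A.2.** *Suppose $N$ columns carry independent, finitely valued pairs $(S_j,G_j)$, where unit $j$ covers $S_j$ and $G_j$ is a real function of $x_{S_j}$. If $\mathbb EG_j=g$ and $\mathbb EV_{S_j}(G_j)^2\le D$ for each $j$, then some random $F\in\mathcal F_n(M)$ satisfies $\mathbb E\|F-g\|^2\le4D/N$.*

*Proof.* Write $G_j=\sum_tN_t$ with $s:=\sum_t\|N_t\|\le2V_{S_j}(G_j)$. Taking real parts, we may assume that the coefficients are real. Choose $t$ with probability $\|N_t\|/s$ and set $Z_j:=sN_t/\|N_t\|$, with $Z_j:=0$ if $G_j=0$. The $Z_j$ are independent admissible neurons with mean $g$ and $\mathbb E\|Z_j\|^2\le4D$. Take $F:=N^{-1}\sum_jZ_j$. $\square$

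### A.3 Two operations on product functions

Fix $p\in[0,1]^K$ and let $w(I):=\prod_{i\in I}p_i$. We identify a function of $I$ with the corresponding Fourier multiplier.

**Filtering.** The multiplier $w^{\mathrm it}$, with $0^{\mathrm it}:=0$, maps $\prod(\alpha_i+\beta_ix_i)$ to $\prod(\alpha_i+p_i^{\mathrm it}\beta_ix_i)$. It is therefore a contraction for $\|\cdot\|_*$.

Let $h$ be Lipschitz and compactly supported, with $h(-\infty):=0$. By Cauchy–Schwarz and Plancherel, $h(s)=\int e^{\mathrm its}\nu(t)\,dt$ with $\int|\nu|\le C(\|h\|_{L^2}+\|h'\|_{L^2})$. Hence
$$\|h(\log w)\,u\|_*\le C\big(\|h\|_{L^2}+\|h'\|_{L^2}\big)\|u\|_*. \tag{3}$$

**Restriction.** Let $S$ contain each $i\in K$ independently with probability $p_i$. Define
$$U_Su:=\sum_{I\subseteq S}w(I)^{-1/2}\hat u(I)\chi_I,$$
so that $\mathbb EU_Su=w^{1/2}u$. If $P$ is a product function, then $U_SP$ is a product function of $x_S$, and $\mathbb E\|U_SP\|^2\le\|P\|^2$. Lemma A.1 and Minkowski's inequality give
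$$\big(\mathbb EV_S(U_Su)^2\big)^{1/2}\le Ck^6\|u\|_*. \tag{4}$$

### A.4 The upper bound

**Step 1: Group the columns.** Let $L:=\lfloor\sqrt{\log n}\rfloor$ and $B:=n^{1/L}$, so that $2\le B\le e^{2\sqrt{\log n}}$. Column $j$ has *level* $l\in[L]$ if $v_j\in[1-B^{-l},1-B^{-l-1})$. This has probability $\pi_l\ge B^{-l}/2$.

Since $W_i$ is nondecreasing, we can independently discard edges of a level-$l$ column to obtain a set $S\subseteq K$ that contains each $i$ independently with probability $W_i(1-B^{-l})$. Let $w_l(I):=\prod_{i\in I}W_i(1-B^{-l})$. Monotonicity also gives
$$q(I)\le\sum_{l=1}^LB^{1-l}w_l(I)+\frac1n .$$
Thus $nq(I)\ge R$ implies that, for some $l$,
$$w_l(I)\ge t_l:=\frac{RB^{l-1}}{2Ln}.$$
Note that $t_l\ge n^{-2}$ and $\pi_lt_l\ge R/(4LBn)$.

**Step 2: Divide the spectrum among the levels.** If $t_l>1$, set $h_l:=0$. Otherwise let $h_l$ be the trapezoid equal to $1$ on $[\log t_l,0]$ and to $0$ outside $(\log t_l-1,1)$. Define
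$$H_l:=h_l(\log w_l),\qquad f_l:=\prod_{l'<l}(1-H_{l'})\,f,\qquad g:=\sum_{l=1}^LH_lf_l .$$
Then $f-g=\prod_l(1-H_l)f$. This multiplier takes values in $[0,1]$ and vanishes when $nq(I)\ge R$. Hence
$$\|f-g\|\le\mathrm{Tail}_f[nq(I)<R].$$

Let $\tilde h_l(s):=e^{-s/2}h_l(s)$ and $u_l:=\tilde h_l(\log w_l)f_l$. Repeated use of (3) gives
$$\|u_l\|_*^2\le Ct_l^{-1}(C\log n)^L\|f\|_*^2 .$$

**Step 3: Sample.** Assign $G:=\pi_l^{-1}U_Su_l$ to a column of level $l$, and $G:=0$ to a column with no level. Then $G$ is real and $\mathbb EG=\sum_lw_l^{1/2}u_l=g$. By (4),
$$\mathbb EV_S(G)^2\le Ck^{12}(C\log n)^L\|f\|_*^2\sum_l\frac1{\pi_lt_l}\le\frac{nk^{12}\Gamma_n^2\|f\|_*^2}{4R},$$
provided the constant in $\Gamma_n$ is large enough.

Apply Lemma A.2 to all $n$ columns. By Markov's inequality, $\|F-g\|\le R^{-1/4}k^6\Gamma_n\|f\|_*$ with probability at least $1-R^{-1/2}$. Together with Step 2 and Section A.1, this proves the theorem. $\square$

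## B. Proofs of Results in Section 5

### B.1 Reduction to sampled masks

Let $M^t$ be the mask that keeps the scores exceeding $t$.

**Lemma B.1.** *Given the probe, $M^t$ is a sampled factorised mask. For fixed $0<\tau_-<\tau<\tau_+$, the PaI mask satisfies $M^{\tau_+}\le M\le M^{\tau_-}$ w.h.p.*

*Proof.* Only SNIP needs an argument for the first claim. Negating column $j$ of $\theta$ preserves its law and its absolute values, and it negates $h_j$. So $\mathbf 1\{h_j>0\}$ is a fair coin independent of $(|\theta_{ij}|)_i$.

Given the probe, the density of $M^t$ is an average of $n$ independent $[0,1]$-valued variables. By the law of large numbers in $d$, its conditional mean tends in probability to $\mathbb P(\varphi\psi|\xi|>t)$. This limit is above $\rho$ at $\tau_-$ and below $\rho$ at $\tau_+$. $\square$

The class $\mathcal F_n(M)$ increases with $M$. The leading constants in our results are continuous in the threshold, where for Random and Magnitude we read $\rho$ as $\mathbb P(|\xi|>\tau)$. It therefore suffices to prove Theorems 5.1, 6.1 and 6.2 for sampled masks with a fixed threshold, which we again call $\tau$.

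### B.2 Covering probabilities

Let $\gamma:=\sqrt{2/\pi}$ and $J(t):=-\log\mathbb P(|\theta|>t)$. The Gaussian hazard rate $J'$ satisfies $J'(0)=\gamma$, $J'(t)\ge t$ and $0\le J''\le1$. Hence
$$\max\{\gamma t,\ t^2/2\}\le J(t)\le\gamma t+t^2/2. \tag{5}$$
For SynFlow and SNIP, and nonempty $I$,
$$q(I)=\pi_0\,\mathbb E\exp\Big(-\sum_{i\in I}J\Big(\frac{\tau}{\varphi_i|a|}\Big)\Big),\qquad a\sim\mathcal N(0,1), \tag{6}$$
where $\pi_0=1$ and $\pi_0=1/2$ respectively.

**Lemma B.2.** *For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for large $n$ and all active $I$:*

- *$nq(I)\ge n^\delta$ if $\deg(I)\le(1-\varepsilon)\kappa_n$;*
- *$nq(I)<n^{-\delta}$ if $\deg(I)\ge(1+\varepsilon)\kappa_n$.*

*Proof.* For Random and Magnitude, $q(I)=\rho^{|I|}$ and the claim is immediate. Otherwise put $s:=\gamma\tau\deg(I)$ and $z:=(\tfrac23\log n)^{1/2}$, so that $\gamma\tau\kappa_n=z^3$.

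Suppose $s\le(1-\varepsilon)z^3$. Restricting (6) to $|a|>z$ and using (5) gives
$$q(I)\ge\tfrac12\,\mathbb P(|a|>z)\exp\Big(-\frac sz-\frac{\tau^2\deg(I)}{2\varphi_-z^2}\Big)\ge n^{-1/3-(2/3)(1-\varepsilon)-o(1)} .$$

Suppose instead $s\ge(1+\varepsilon)z^3$. For $\eta\in(0,1)$ and $y>0$, the AM–GM inequality gives
$$\frac sy+\frac{(1-\eta)y^2}{2}\ge\frac32(1-\eta)^{1/3}s^{2/3}.$$
Since $\mathbb Ee^{(1-\eta)a^2/2}=\eta^{-1/2}$, we obtain
$$q(I)\le\mathbb Ee^{-s/|a|}\le\eta^{-1/2}\,n^{-(1-\eta)^{1/3}(1+\varepsilon)^{2/3}} .$$
Choose $\eta$ so that $(1-\eta)(1+\varepsilon)^2>1$. $\square$

### B.3 Proof of Theorem 5.1

Take $\delta$ from Lemma B.2 and set $c:=\delta/40$. The number of units covering $I$ is $\mathrm{Bin}(n,q(I))$. Chebyshev's inequality gives part 1. Markov's inequality and the orthogonality in Section A.1 give part 2. Part 3 is Theorem 4.1 with $R=n^\delta$, because both remainders are then at most $n^{-3c}\Gamma_n\le n^{-c}$. $\square$

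### B.4 Proof of Proposition 5.3

Keep SynFlow's $\varphi$, $\xi$ and $\tau$. Set
$$\lambda_n:=\frac{\gamma\tau\kappa_n'}{\log n},\qquad z_n:=\min\{\lambda_n,(\log n)^{1/4}\}.$$
Both tend to infinity. Let $\psi_j:=|a_j|$ if $|a_j|\le z_n$, and $\psi_j:=\lambda_n$ otherwise.

Only a vanishing fraction of the $\psi_j$ has changed, so their empirical CDF still converges uniformly to the half-normal CDF. PTT's other assumptions are immediate. Their Theorem 4.7 therefore gives the SynFlow limit graphon.

On the other hand, $\psi_j\le\lambda_n$, with equality with probability $n^{-o(1)}$. Thus
$$n^{-o(1)}e^{-|I|J(\tau/\lambda_n)}\le q(I)\le e^{-|I|J(\tau/\lambda_n)} .$$
By (5), $J(\tau/\lambda_n)\sim\log n/\kappa_n'$. So Lemma B.2 holds with $\kappa_n'$, and Section B.3 applies. $\square$

## C. Proof of Theorem 6.1

### C.1 The spectrum of one neuron

Let $E_l:=\sum_{|I|=l}\hat f_K(I)^2$. Write $D_if:=\tfrac12(f|_{x_i=1}-f|_{x_i=-1})$ and $k=2N+2$. The sum of the other $2N+1$ coordinates is odd, so
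$$D_if_K=\frac{1+\mathrm{Maj}_{2N+1}}{2\sqrt k}.$$
In particular,
$$\sum_{I\ni i}\hat f_K(I)^2=\frac1{2k},\qquad\sum_llE_l=\frac12 .$$

Let $b_r:=4^{-r}\binom{2r}r\sim(\pi r)^{-1/2}$. The Fourier coefficients of $\mathrm{Maj}_{2N+1}$ vanish in even degree and have modulus $b_N\binom Nr/\binom{2N}{2r}$ in degree $2r+1$ (O'Donnell, 2014, Theorem 5.19). For $l\ge2$, the quantity $lE_l$ is one quarter of the squared Fourier mass of majority in degree $l-1$. Hence $E_l=0$ for odd $l\ge3$, and
$$E_{2r+2}=\frac{(2N+1)\,b_Nb_{N-r}b_r}{4(2r+1)(2r+2)},\qquad0\le r\le N .$$

This is $O((r+1)^{-5/2})$ for $r\le N/2$. It is asymptotic to $r^{-5/2}/(8\pi^{3/2})$ when $r\to\infty$ and $r=o(N)$. The terms with $r>N/2$ sum to $O(N^{-3/2})$. Summing gives
$$\sum_{l>t}E_l\sim\frac{t^{-3/2}}{3\sqrt2\,\pi^{3/2}}\quad(t\to\infty,\ t=o(k)),\qquad\sum_{l>t}lE_l\le Ct^{-1/2}\quad(t\ge1). \tag{7}$$

Below we use Theorem 4.1 with $R$ a fixed positive power of $n$. Since $\|f_K\|_*\le2\sqrt k=n^{o(1)}$, its remainders are negligible. Its lower bound needs only $\|f_K\|\le1$, so it holds for larger $k$ as well.

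### C.2 Active coordinates

By Lemma B.2, it suffices to evaluate $\mathrm{Tail}_{f_K}[\deg>y]^2$ at $y=(1\pm\varepsilon)\kappa_n$.

The mass $E_l$ is spread uniformly over the $l$-subsets of $K$. For a uniform $l$-subset, $\deg(I)$ has mean $l/\bar\varphi$ and variance at most $l/\varphi_-^2$. Levels $l\le\varphi_-y$ contribute nothing. For fixed $\eta>0$, Chebyshev's inequality shows that $\mathbb P(\deg(I)>y)$ is $O(1/y)$ for $l\le(1-\eta)\bar\varphi y$ and $1-O(1/y)$ for $l\ge(1+\eta)\bar\varphi y$. By (7), letting $\eta\to0$,
$$\mathrm{Tail}_{f_K}[\deg>y]^2\sim\frac{(\bar\varphi y)^{-3/2}}{3\sqrt2\,\pi^{3/2}} .$$
Letting $\varepsilon\to0$ proves part 1.

### C.3 A Gaussian probe

Put $r(I):=\tau(\sum_{i\in I}\varphi_i^{-2})^{1/2}$. We use the classical identity
$$\mathbb Ee^{-r^2/(2a^2)}=e^{-r},\qquad r\ge0. \tag{8}$$
By (5), (6) and (8), $q(I)\le e^{-r(I)}$. So $nq(I)<n^{-\varepsilon}$ whenever $r(I)>(1+\varepsilon)\log n$.

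Conversely, suppose $r(I)\le(1-\varepsilon)\log n$ and $|I|\le(\log n)^{3/4}$. With $z:=\sqrt{\log n}$, (5) and Cauchy–Schwarz give
$$q(I)\ge\tfrac12\,\mathbb P(|a|>z)\exp\Big(-\frac{r(I)^2}{2z^2}-\frac{r(I)\sqrt{|I|}}z\Big)\ge n^{-1+\varepsilon/2-o(1)} .$$
By (7), the sets with $|I|>(\log n)^{3/4}$ carry mass $o(1/\log n)$. It therefore suffices to evaluate $Y:=\mathrm{Tail}_{f_K}[r(I)>y]^2$ at $y=(1\pm\varepsilon)\log n$.

Comparing Laplace transforms through (8) shows that, over the probe, $r(I)$ has the law of $\tau|I|/|a|$. Hence
$$\mathbb EY=\sum_lE_l\,\mathbb P(|a|<\tau l/y)\sim\frac{\gamma\tau}y\sum_llE_l=\frac{\tau}{\sqrt{2\pi}\,y}.$$
The passage to the limit uses $\mathbb P(|a|<t)\le\gamma t$, its asymptotic equality as $t\to0$, and the second bound in (7).

Changing one $\varphi_i$ changes $Y$ by at most $1/(2k)$. The Efron–Stein inequality gives $\mathrm{Var}\,Y\le1/(4k)=o(\log^{-2}n)$. Thus $Y/\mathbb EY\to1$ in probability, and letting $\varepsilon\to0$ proves part 2. $\square$

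## D. Proof of Theorem 6.2

We avoid the factor $k^6$ in Lemma A.1 by using only plane waves.

**Step 1: Fourier decay.** Peres's theorem (Peres, 2004; O'Donnell, 2014, Section 5.5) implies that every halfspace indicator $u$ satisfies $\sum_{|I|\ge t}\hat u(I)^2\le Ct^{-1/2}$ for $t\ge1$.

For $f=\sigma(w\cdot x+b)$, the derivative $D_if$ is $w_i$ times an average of halfspace indicators. Thus, for $t\ge2$ and $\|w\|_2\le1$,
$$\mathrm{Tail}_f[|I|>t]^2\le\frac1t\sum_i\mathrm{Tail}_{D_if}[|I|>t-1]^2\le Ct^{-3/2}. \tag{9}$$
By convexity, (9) holds throughout $\mathcal B_K$.

**Step 2: Select columns.** W.h.p. we can select $\lceil\sqrt n\rceil$ columns, using only $(\psi_j)$, whose edge probabilities on $K$ are at least some $p$ with
$$1/p-1\le C_1\log n/\kappa_n .$$
For Random and Magnitude, any columns will do. For SynFlow and SNIP, there are $n^{3/4-o(1)}$ columns with $\psi_j\ge\sqrt{(\log n)/2}$, and these allow $p=1-O(1/\sqrt{\log n})$.

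Condition on $(\psi_j)$. Thin each selected column to a set $S$ containing each $i\in K$ independently with probability exactly $p$. Put $t:=\kappa_n/(8C_1)$, so that $e^{2t(1/p-1)}\le n^{1/4}$.

**Step 3: Filter the target.** Let $m:=\lceil100\log t\rceil$ and define the multiplier
$$\mu(I):=\mathbb P\big(\mathrm{Bin}(m,e^{-|I|/t})\ge m/2\big).$$
By Hoeffding's inequality, $\mu\ge1-t^{-2}$ for $|I|\le t/2$, and $\mu\le t^{-2}$ for $|I|\ge t$. With (9), this gives $\|f-\mu f\|\le Ct^{-3/4}$. Expanding the binomial probability gives
$$\mu(I)=\sum_sc_sr_s^{|I|},\qquad r_s\in(0,1],\qquad\sum_s|c_s|\le3^m=t^{O(1)} .$$

Replace each $\sigma$ in $f$ by $\Delta_t$, and truncate the integral (1) to $[-t,t]$. Each operation costs $O(1/t)$ in norm, the first because $w\cdot x+b$ has bounded fourth moment. So $f$ is within $C/t$ of $\int e^{\mathrm i\omega\cdot x}d\nu(\omega)$, where $\nu$ has total variation at most $t$ and is supported on $\|\omega\|_2\le t$.

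Under the squared moduli of the Fourier coefficients of $e^{\mathrm i\omega\cdot x}$, the degree $|I|$ is a sum of independent Bernoulli variables with total mean $\lambda(\omega):=\sum_i\sin^2\omega_i$. If $\lambda(\omega)>2t$, the Chernoff bound gives $\|\mu e^{\mathrm i\omega\cdot x}\|\le t^{-2}+e^{-t/8}$. Therefore
$$g:=\mathrm{Re}\int_{\lambda(\omega)\le2t}\mu e^{\mathrm i\omega\cdot x}\,d\nu(\omega)\qquad\text{satisfies}\qquad\|f-g\|\le Ct^{-3/4}.$$

**Step 4: Sample.** For $\lambda(\omega)\le2t$ and $r\in(0,1]$, define
$$Z_{\omega,r}:=\prod_{i\in K}\Big(\cos\omega_i+\mathrm i\,\frac rp\,\mathbf 1\{i\in S\}\,x_i\sin\omega_i\Big).$$
Its mean is the multiplier $r^{|I|}$ applied to $e^{\mathrm i\omega\cdot x}$.

Moreover, $Z_{\omega,r}=Ae^{\mathrm i\beta\cdot x_S}$ for a real scalar $A$, where $\beta_i=\arctan((r/p)\tan\omega_i)\in[-\pi/2,\pi/2]$. We have $|\beta_i|\le|\omega_i|/p$, and
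$$\mathbb EA^2=\prod_i\Big(\cos^2\omega_i+\frac{r^2}p\sin^2\omega_i\Big)\le e^{(1/p-1)\lambda(\omega)}\le n^{1/4}.$$

Taylor's formula reads
$$e^{\mathrm iz}=1+\mathrm i\sigma(z)-\mathrm i\sigma(-z)-\int_0^\infty\big[e^{\mathrm ib}\sigma(z-b)+e^{-\mathrm ib}\sigma(-z-b)\big]\,db .$$
Since $z=\beta\cdot x_S$ is sub-Gaussian with parameter $\|\beta\|_2$, this yields
$$V_S(e^{\mathrm i\beta\cdot x_S})\le C(1+\|\beta\|_2^2)\le Ct^2 .$$

Now set
$$G:=\mathrm{Re}\int_{\lambda(\omega)\le2t}\sum_sc_sZ_{\omega,r_s}\,d\nu(\omega).$$
Then $\mathbb EG=g$, and Minkowski's inequality gives $\mathbb EV_S(G)^2\le t^{O(1)}n^{1/4}$. Lemma A.2, applied to the selected columns, produces $F\in\mathcal F_n(M)$ with $\mathbb E\|F-g\|^2\le t^{O(1)}n^{-1/4}$. Since $t$ is polylogarithmic in $n$, Markov's inequality shows that w.h.p.
$$\mathrm{dist}(f,M)\le Ct^{-3/4}\le C\kappa_n^{-3/4}.\qquad\square$$
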